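# The exact rate of kernel online learning with a bounded memory and drifting snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the best linear convergence rate of a deterministic kernel online learner that stores $m$ vectors. The loss is the square loss and the data arrive in arbitrary order. We assume that each snapshot of consecutive instances reproduces the Hessian of the objective up to a relative error $\delta<1$. For bounded kernels and regularization $\lambda$, the optimal number of snapshots per constant-factor reduction of the error is

$$\tilde\Theta\Big(\big(1+\tfrac1{m\lambda}\big)^{\theta}\Big),\qquad \theta=\frac{\pi}{2(\pi-\arcsin\delta)} .$$

The exponent rises continuously from the accelerated value $1/2$ to the gradient-descent value $1$. It equals $3/5$ at $\delta=1/2$. Thus every fixed amount of drift rules out full acceleration, and no amount below $1$ rules out acceleration altogether. The rate is attained by a sketched preconditioner combined with several momentum vectors. The lower bound allows exact arithmetic, unlimited computation and unlimited scalar storage, and it holds at every time horizon.

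**Keywords** Kernel online learning · Linear convergence · Bounded memory · Acceleration · Lower bounds

## 1 Introduction

Gradient descent converges linearly on a smooth regularized risk, and momentum reduces its dependence on the condition number from $\kappa$ to $\sqrt\kappa$. Both facts concern the full gradient. Variance reduction (Johnson and Zhang 2013) needs that gradient only occasionally, but an online learner never has it.

Kernel online learners also cannot keep all the instances they have seen. Budgeted methods therefore retain a bounded number of them (Dekel et al. 2005; Wang et al. 2012). Le, Nguyen and Phung (2022) addressed both difficulties in DualSVRG. They replace the full gradient by the gradient on a snapshot of recent instances, and ask for linear convergence down to a small floor. Their work raises a basic question: *how fast can this convergence be, given the size of the memory and the accuracy of the snapshots?*

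For independent data, the errors of successive snapshots average out. In a stream that drifts or is badly ordered, they can persist and can resonate with the learner's momentum. For a fixed relative error $\delta>0$, the best general guarantee we know is the exponent $1$ of gradient descent. The classical lower bound gives the exponent $1/2$, and only when the dimension exceeds the number of steps. We show that neither exponent is the right one. Our contributions are the following.

- We give a deterministic method with exponent $\theta=\pi/(2(\pi-\arcsin\delta))$. It needs no independence and works for arbitrary labels (Theorem 1).
- We prove that no learner with bounded memory has a smaller exponent (Theorem 2). For deterministic learners, the hard problem has dimension only polylogarithmically larger than the memory. For randomized learners, the same exponent holds in a larger dimension.
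- We deduce the optimal deterministic trade-off among memory, regularization and drift, both for bounded kernels and under polynomial eigenvalue decay (Corollary 1).

## 2 Related background

### 2.1 Acceleration and memory for independent data

Jain et al. (2018) accelerated stochastic gradient descent for least squares. Dereziński et al. (2025) combined momentum with block projections that remove large eigenvalues. The preprint arXiv:2612.08755 combines momentum with preconditioning and studies the memory this requires.

Sharan et al. (2019) and OpenAI (2026) proved memory–sample lower bounds for isotropic Gaussian regression, in terms of the target precision. These works all use random sampling. None of them treats persistent drift.

### 2.2 Inexact gradients and varying operators

Golub and Overton (1988) analyzed Chebyshev iteration with inexact steps. Lessard et al. (2016) and Vasin et al. (2023) studied momentum under relative gradient errors, measured in the Euclidean norm. In the latter analyses, acceleration survives only when the error shrinks as $\kappa$ grows.

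Knyazev and Lashuk (2007) showed that a varying preconditioner can slow conjugate gradients to the speed of steepest descent. Kovalev et al. (2021) showed that arbitrarily varying networks prevent accelerated consensus. Our result describes the range between a fixed operator and a freely varying one.

### 2.3 Fractional dynamics and polynomials on sectors

Our update approximates a fractional integrator. Its constant phase margin goes back to Bode (1945), and its approximation by geometrically spaced poles is standard in control (Oustaloup et al. 2000). Several momentum vectors were used by Lucas et al. (2019). The closest algorithm is the corner gradient descent of Yarotsky (2025), where the angle of the corner is tuned against sampling noise. Our analysis is a weighted small-gain argument in the style of Lessard et al. (2016).

Our lower bound is a resisting-oracle argument (Nemirovsky 1992). Conformal exponents of sectors are familiar from GMRES for nonsymmetric matrices (Beckermann et al. 2005). The idea that perturbations blur a discrete spectrum is due to Greenbaum (1989); see also Musco et al. (2018). The new step is that drifting *symmetric* covariances can impose a *nonreal* spectrum on any learner with bounded memory.

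### 2.4 Frequent Directions

For a positive operator $S$, let $\operatorname{tail}_k(S)$ be the sum of all its eigenvalues except the $k$ largest. We use the following result of Ghashami et al. (2016).

**Fact 1.** *In one pass over $\phi_1,\dots,\phi_n$, the deterministic Frequent Directions algorithm with $2k$ vectors $s_i$ produces $B=\sum_i s_is_i^\top$ such that, for $S=\frac1n\sum_i\phi_i\phi_i^\top$,*

$$0\preceq S-B\preceq \frac{\operatorname{tail}_k(S)}{k}\,I .$$

The algorithm needs only inner products and linear combinations. Dickens (2020) used it to precondition ridge regression.

## 3 Optimal kernel online learning from snapshots

### 3.1 Optimization problem setting

Let $K$ be a kernel with feature space $\mathcal H$, and write $\phi=\Phi(x)$ for the feature vector of an instance $x$. The objective is

$$\mathcal J(w)=\frac{\lambda_0}2\|w\|^2+\frac12\,\mathbb E(\langle w,\phi\rangle-y)^2 .$$

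Its Hessian is $H=\Sigma+\lambda_0I$, where $\Sigma=\mathbb E\,\phi\phi^\top$, and its minimizer is $w^*$. We assume $H\succeq\lambda I$, where $\lambda>0$ and $0\le\lambda_0\le\lambda$. The case $\lambda_0=\lambda$ is kernel ridge regression. The case $\lambda_0=0$ is ordinary least squares.

The stream is cut into *snapshots* $0,1,2,\dots$ of $n$ consecutive examples. We define $\Sigma_t$ and $\mathcal J_t$ by replacing the expectation with the average over snapshot $t$. We write $\|v\|_S^2=\langle v,Sv\rangle$.

**Definition 1.** A stream is *$(\delta,\sigma)$-representative* if, for every $t$,

$$(1-\delta)H\preceq\nabla^2\math J_t\preceq(1+\delta)H,\qquad \|\nabla\mathcal J_t(w^*)\|_{H^{-1}}\le\sigma .$$

The first condition is a quantitative form of persistent excitation (Anderson and Johnson 1982). Neither condition restricts the order of the examples within a snapshot.

**Definition 2.** Let $u_t$ be a learner's model after $t$ snapshots. The learner has *time constant* $N\ge1$ and *overhead* $A\ge1$ on a class of representative streams if, for all of them and all $t$,

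$$\mathcal J(u_t)-\mathcal J(w^*)\le A\Big[e^{-t/N}\big(\mathcal J(0)-\mathcal J(w^*)\big)+\sigma^2\Big].$$

This is the approximate linear convergence of Le et al. (2022), with the floor made explicit. When $\sigma=0$, the convergence is exact.

Throughout, $\delta\le\delta_0$ for a fixed $\delta_0<1$, and

$$\theta=\frac{\pi}{2(\pi-\arcsin\delta)}.$$

The positive constants $c,C$ may change from line to line. They depend only on $\delta_0$, and in Corollary 1 also on $\alpha$.

### 3.2 Learners with a bounded memory

A *learner with memory $m$* holds vectors $v_1,\dots,v_m\in\mathcal H$, initially zero. When $(\phi,y)$ arrives, the learner is told the exact values of $y$, $\langle\phi,\phi\rangle$ and all $\langle v_i,\phi\rangle$. It then replaces each $v_i$ by a linear combination of $v_1,\dots,v_m,\phi$. The coefficients are arbitrary functions of everything it has been told so far. Its model is $v_1$.

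The learner can track all inner products among its stored vectors. It may use its memory for instances, checkpoints, momenta or sketches. The class therefore contains budgeted methods based on removal or projection, replay buffers, and DualSVRG run with exact kernel evaluations.

Unlike Le et al., we distinguish the snapshot length $n$ from the memory $m$. The gradient of a snapshot can be accumulated in a single vector.

### 3.3 The proposed method

Let $k=\lfloor m/4\rfloor$ and choose $\nu\ge\lambda+\operatorname{tail}_k(\Sigma_0)/k$. If $K(x,x)\le1$, then $\nu=\lambda+1/k$ is always admissible. With a sufficiently small constant $c_0=c_0(\delta_0)\le1$, set

$$L=10+\log\frac\nu\lambda,\qquad \kappa=\frac{3\nu}{(1-\delta)\lambda},\qquad \epsilon=\frac{c_0}L,\qquad p=1-\frac2\pi(\arcsin\delta+5\epsilon),$$

$$\eta=\frac{\epsilon^3}4,\qquad \tau=\Big(\frac{\epsilon^4}{32\kappa}\Big)^{1/(1+p)},\qquad \rho=\epsilon\tau .$$

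The damping rates and weights of the momentum vectors are

$$b_l=\tau\Big(1+\frac\epsilon8\Big)^l,\qquad \omega_l=\frac{\sin\pi p}{\pi}\int_{b_l}^{b_{l+1}}(x-\tau)^{-p}\,dx,\qquad 0\le l<\Lambda .$$

Here $\Lambda$ is the least index with $b_\Lambda\ge1+(6/\epsilon)^{1/p}$.

**Algorithm 1**

1. Run Frequent Directions with $2k$ vectors on snapshot $0$ to obtain $B$. Put $Q=(1-\delta)(B+\nu I)^{-1}$.
2. Set $w_0=0$ and $v^l=0$ for $0\le l<\Lambda$.
3. For $t=0,1,\dots$, accumulate $g_t=\nabla\mathcal J_{t+1}(w_t)$ during snapshot $t+1$. Then update
$$v^l\leftarrow\frac{v^l+Qg_t}{1+b_l},\qquad w_{t+1}=w_t-\eta\sum_l\omega_lv^l .$$
4. After $t$ snapshots, report $u_t=0$ if $t<1/\rho$. Otherwise report the average of $w_0,\dots,w_{t-1}$ in which $w_i$ has weight proportional to $(1+\rho)^{2i}$.

By the Woodbury identity, $Qg_t$ is a linear combination of $g_t$ and the sketch vectors. Its coefficients are computed from their inner products.

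### 3.4 The roles of memory and drift

Informally, memory determines the base of the rate and drift determines the exponent. The sketch lowers the condition number from order $1/\lambda$ to order $1+1/(m\lambda)$.

A symmetric matrix within distance $\delta$ of the identity can turn a subspace through an angle $\arcsin\delta$. If the drift keeps turning the learner's current subspace in the same sense, the eigenvalues behave as if they lay on the edges of a sector of that half-angle. The exterior angle of this sector is $2(\pi-\arcsin\delta)=\pi/\theta$. Algorithm 1 has just enough phase margin to withstand such a rotation.

### 3.5 Convergence analysis

The analysis has three steps. All proofs are in the supplementary material below.

- Theorem 1 bounds the rate of Algorithm 1.
- Theorem 2 constructs a slow stream for an arbitrary learner.
- Corollary 1 matches the two bounds.

**Theorem 1.** *Let $0\le\delta\le\delta_0$, let $\nu$ and $L$ be as in Section 3.3, and suppose $m\ge CL^2$. Then Algorithm 1 is a deterministic learner with memory $m$. On $(\delta,\sigma)$-representative streams, it has overhead $CL^2$ and time constant*

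$$N=CL^5(\nu/\lambda)^\theta .$$

**Theorem 2.** *Let $0<\delta\le\delta_0$, $m\ge1$, $\kappa\ge2$, $\mu>0$ and $L\ge\max\{10,1/\delta,\log(m\kappa)\}$.*

*(1) Suppose $n\ge CmL^{13}$. There are a dimension $D\le CmL^7$, a covariance $\Sigma$ on $\mathbb R^D$ with spectrum in $[\mu/\kappa,\mu]$, and a unit vector $w^\circ$ with the following property. For every deterministic learner with memory $m$, some infinite stream satisfies*

$$y=\langle w^\circ,\phi\rangle,\qquad \|\phi\|^2\le3D\mu,\qquad (1-\delta)\Sigma\preceq\Sigma_t\preceq(1+\delta)\Sigma$$

*for all examples and snapshots, and*

$$\|u_t-w^\circ\|\ge cL^{-3/2}\exp\big(-CL^{11}\,t\,\kappa^{-\theta}\big)\qquad\text{for all }t .$$

*(2) The same holds for randomized learners, with $\mathbb E\|u_t-w^\circ\|$ on the left, if the bounds on $n$ and $D$ are multiplied by $\kappa^\theta$. The stream may then depend on the vectors stored so far, but not on the learner's future random choices.*

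In these streams every single snapshot determines $w^\circ$ exactly. The slow rate is therefore caused by the limit on memory.

**Corollary 1.** *Fix $\alpha\ge1$, $0<\delta\le\delta_0$, $0<\lambda\le1$ and $\lambda_0\in[0,\lambda]$. Put $L=10+1/\delta+\log(m/\lambda)$, and suppose $m\ge CL^2$ and $n\ge CmL^{13}$. Consider all kernels with $K(x,x)\le1$ and all $(\delta,\sigma)$-representative streams, with $\sigma$ arbitrary, such that*

$$\operatorname{tail}_k(\Sigma_t)\le(k+1)^{1-\alpha}\qquad\text{for all }k,t\ge0. \tag{1}$$

*Define*

$$N^*=\Big(1+\frac1{m^\alpha\lambda}\Big)^{\theta}.$$

*(1) On this class, Algorithm 1 has overhead $CL^2$ and time constant $CL^5N^*$.*

*(2) Every deterministic learner with memory $m$, overhead $A$ and time constant $N$ on this class satisfies $N\ge cN^*/(AL^C)$.*

Condition (1) is automatic for $\alpha=1$, which gives the rate stated in the abstract. For $\alpha>1$, it corresponds to eigenvalues that decay as $j^{-\alpha}$.

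## 4 Conclusion, limitation, and future work

We have found the optimal linear rate of deterministic kernel online learning from representative snapshots. Memory reduces the condition number, and the accuracy of the snapshots fixes the power of it that must be paid.

Several limitations remain.

- The results concern the square loss, and the logarithmic factors are not optimized.
- Memory is counted in feature-space vectors. With explicit features, this measures storage directly. With an implicit kernel, one vector may be a long expansion, so Algorithm 1 does not bound the number of support vectors.
- The lower bound covers learners that use inner products and linear combinations, and it uses a worst-case order. It does not apply to independent data or to arbitrary encodings in bits.
- For randomized learners, we obtain the same exponent but not the sharp dependence on $m$ in Corollary 1. Whether randomization improves that dependence is open.

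## Supplementary material

Auxiliary notation is local to each of the three parts.

### A Proof of Theorem 1

Put $\delta'=\sin(\arcsin\delta+\epsilon)$. For $c_0$ small enough,

$$c\le p<1,\qquad \delta+c\epsilon\le\delta'\le1-\epsilon,\qquad \frac1{1+p}\le\theta+C\epsilon .$$

Since $\log\kappa\le CL$, it follows that $\tau\le\epsilon^2$, $\rho\ge cL^{-5}\kappa^{-\theta}$ and $\Lambda\le CL^2$. The algorithm stores $2k+\Lambda+O(1)\le m$ vectors.

For complex $z$, write

$$s=1-z,\qquad F(z)=\sum_{l<\Lambda}\frac{\omega_l}{s+b_l}.$$

**Lemma 1.** *For $|z|\le1+\rho$ and $1/\kappa\le a\le1$,*

$$|s+\eta azF(z)|\ge\delta'\max\{|s|,\ |\eta azF(z)|,\ \tau\}.$$

*Proof.* We first show that

$$|F(z)-(s+\tau)^{-p}|\le\epsilon\,|s+\tau|^{-p}. \tag{2}$$

We have $\operatorname{Re}s\ge-\rho\ge-\tau/2$, and the beta integral gives

$$(s+\tau)^{-p}=\frac{\sin\pi p}\pi\int_\tau^\infty\frac{(x-\tau)^{-p}}{s+x}\,dx .$$

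Since $|s+b_l|\ge b_l/2$, every $x\in[b_l,b_{l+1}]$ satisfies

$$\Big|\frac1{s+b_l}-\frac1{s+x}\Big|\le\frac{\epsilon}{4|s+x|}.$$

For fixed $s$, the numbers $1/(s+x)$ all lie in one quadrant. Hence the integral of the modulus of the integrand is at most $\sqrt2$ times the modulus of the integral. The error from $[\tau,b_\Lambda]$ is thus at most $(\sqrt2\,\epsilon/4)|s+\tau|^{-p}$.

The part beyond $b_\Lambda$ has modulus at most $(b_\Lambda-\tau)^{-p}\le\epsilon/6$. As $|s+\tau|\le3$, this is at most $(\epsilon/2)|s+\tau|^{-p}$. This proves (2).

Now write $G=\eta azF(z)$ and consider three ranges.

*Range $|s|\ge\epsilon$.* Here $|s+\tau|\ge|s|$, so (2) gives $|G|\le4\eta/\epsilon\le\epsilon|s|$. Hence $|s+G|\ge(1-\epsilon)|s|$, which suffices.

*Range $|s|\le\tau$.* Here (2) gives $|G|\ge\eta\tau^{-p}/(8\kappa)=\tau/\epsilon$. Hence $|s+G|\ge(1-\epsilon)|G|$, which suffices.

*Range $\tau\le|s|\le\epsilon$.* Here

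$$|\arg s|\le\frac\pi2+\arcsin\epsilon,\qquad |\arg z|\le\arcsin\epsilon,\qquad |\arg F(z)|\le\frac{p\pi}2+\arcsin\epsilon .$$

The angle between $s$ and $G$ is therefore at most

$$(1+p)\frac\pi2+4\epsilon=\pi-\arcsin\delta-\epsilon .$$

It follows that $|s+G|\ge\delta'\max\{|s|,|G|\}$. ∎

Let $S=H^{1/2}QH^{1/2}$. Fact 1 and Definition 1 give

$$(1-\delta)H\preceq\Sigma_0+\lambda_0I\preceq B+\nu I\preceq(2+\nu/\lambda)H .$$

So the spectrum of $S$ lies in $[1/\kappa,1]$.

Put $e_t=H^{1/2}(w_t-w^*)$ and $d_t=H^{-1/2}g_t-e_t$. By Definition 1,

$$\|d_t\|\le\delta\|e_t\|+\sigma. \tag{3}$$

In terms of $\hat e=\sum_te_tz^t$ and $\hat d=\sum_td_tz^t$, the updates read

$$\big(sI+\eta zF(z)S\big)\hat e=e_0-\eta zF(z)S\,\hat d. \tag{4}$$

Fix $T\ge1/\rho$ and set

$$r=1+\rho,\qquad W=\sum_{t<T}r^{2t},\qquad \|e\|_T^2=\sum_{t<T}r^{2t}\|e_t\|^2 .$$

In the linear recursion (4), replace $d_t$ by zero for $t\ge T$. This leaves $e_0,\dots,e_{T-1}$ unchanged.

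By Lemma 1 and the spectral theorem, the operator on the left of (4) has an analytic inverse on $|z|\le r$, and

$$\delta'\|\hat e(z)\|\le\frac{\|e_0\|}{\max\{|1-z|,\tau\}}+\|\hat d(z)\| .$$

For $|\omega|\le\pi$, we have $|1-re^{i\omega}|\ge2|\omega|/\pi$. Parseval's identity on $|z|=r$, followed by (3), now gives

$$\delta'\|e\|_T\le\frac{C\|e_0\|}{\sqrt\tau}+\|d\|_T\le\frac{C\|e_0\|}{\sqrt\tau}+\delta\|e\|_T+\sigma\sqrt W .$$

Finally, $\delta'-\delta\ge c/L$ and $W\ge e^{\rho T}/(6\rho)$. By convexity,

$$\|u_T-w^*\|_H^2\le\frac{\|e\|_T^2}{W}\le CL^2\big(e^{-\rho T}\|w^*\|_H^2+\sigma^2\big).$$

For $T<1/\rho$, the final bound is immediate from $u_T=0$. Since $\mathcal J(w)-\mathcal J(w^*)=\frac12\|w-w^*\|_H^2$, the theorem follows. ∎

### B Proof of Theorem 2

By rescaling, assume $\mu=1$. Define $\psi\in[0,\pi/2)$ by $\sin\psi=\delta-1/L$. For a sufficiently large constant $C_0$, put

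$$\ell=\lceil C_0L^2\rceil,\qquad q=\lfloor\ell\log\kappa\rfloor,\qquad x_j=e^{-j/\ell},\qquad z_j=x_je^{i\psi}\quad(j\in\mathbb Z).$$

Thus $q+1\le CL^3$, and $1/\kappa\le x_j\le1$ for $0\le j\le q$.

We first prove an inequality about the points $z_j$. We then construct the stream, and show that the learner's error controls a polynomial near these points.

#### B.1 An inequality for a discrete sector

**Lemma 2.** *Let $f$ be subharmonic on $\mathbb C$. Suppose that $f(z)\le|z/\zeta-1|^2$ for every $z$ and every $\zeta\in\{z_j,\bar z_j:0\le j\le q\}$. Then $f(0)\le CL^2\kappa^{-\theta}$.*

*Proof.* Let $\gamma=\frac{\pi}{2(\pi-\psi)}-\frac1L$. Then $0.4\le\gamma\le1-c$ and $\gamma\ge\theta-C/L$, so $\kappa^{-\gamma}\le C\kappa^{-\theta}$. Define

$$h(z)=\frac1\ell\sum_{j=-\infty}^{q}x_j^\gamma\big(\log|1-z/z_j|+\log|1-z/\bar z_j|\big).$$

The series converges because $\gamma<1$. Its sum is harmonic away from the points $z_j,\bar z_j$ with $j\le q$, and $h(0)=0$.

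Put $\xi=e^{-L}/(2\ell)$. Let $\Omega$ be the open unit disc with the closed discs $\{|z/\zeta-1|\le\xi\}$ removed, for the points $\zeta$ in the statement. We claim that

$$h(z)\ge\frac{c_1|z|^\gamma}{L}-C_1L\kappa^{-\gamma}\qquad(z\in\partial\Omega). \tag{5}$$

We compare $h$ with an integral. For $0\le\omega\le2\pi$, the classical formula is

$$\int_0^\infty x^{\gamma-1}\log|1-e^{i\omega}/x|\,dx=\frac{\pi\cos(\gamma(\pi-\omega))}{\gamma\sin\pi\gamma}.$$

By symmetry, assume $\omega=\arg z\in[0,\pi]$. Adding the formulas for the angles $|\omega-\psi|$ and $\omega+\psi$ gives

$$\begin{aligned}
&\sum_\pm\int_0^\infty x^{\gamma-1}\log\Big|1-\frac z{xe^{\pm i\psi}}\Big|\,dx\\
&\qquad=\frac{2\pi|z|^\gamma}{\gamma\sin\pi\gamma}\cos\big(\gamma(\pi-\max\{\omega,\psi\})\big)\cos\big(\gamma\min\{\omega,\psi\}\big)\ \ge\ \frac{c|z|^\gamma}L .
\end{aligned}$$

The inequality uses $\gamma(\pi-\psi)=\pi/2-(\pi-\psi)/L$.

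Write $\log_\xi y=\log\max\{y,\xi\}$. For $|a|=1$, the function

$$s\mapsto e^{\gamma s}\log_\xi|1-ae^{-s}|$$

has total variation at most $C\log(1/\xi)$ on $\mathbb R$. Indeed, on $[-1,1]$ the logarithmic factor has at most two monotone pieces and is bounded by $C\log(1/\xi)$. Outside this interval, the derivative of the function decays exponentially.

Consequently, its Riemann sum on any grid of spacing $1/\ell$ differs from its integral by at most $C\log(1/\xi)/\ell$. Substitute $x=|z|e^s$, use $\log_\xi\ge\log$, and take $C_0$ large. We obtain

$$\frac1\ell\sum_{j\in\mathbb Z}x_j^\gamma\big(\log_\xi|1-z/z_j|+\log_\xi|1-z/\bar z_j|\big)\ge\frac{c_1|z|^\gamma}L .$$

On $\partial\Omega$, the truncation is inactive for $j\le q$. For $0\le j\le q$, this is the definition of $\Omega$. For $j<0$, it follows from $1-e^{-1/\ell}\ge\xi$. The terms with $j>q$ sum to at most

$$\frac2\ell\sum_{j>q}x_j^\gamma\log(2/x_j)\le C_1L\kappa^{-\gamma}.$$

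This proves (5).

By hypothesis, $f\le4$ on the unit circle and $f\le\xi^2$ on the small circles. Hence

$$f\le\xi^2+\frac{4L}{c_1}\big(h+C_1L\kappa^{-\gamma}\big)\qquad\text{on }\partial\Omega .$$

The maximum principle extends this inequality to $0\in\Omega$. Since $h(0)=0$ and $\xi\le1/\kappa$, the lemma follows. ∎

#### B.2 Construction of a batch

Let $d=2(q+1)(m+1)$. Put $b=\lceil Ld\rceil$ in part (1) and $b=\lceil L\kappa^\theta d\rceil$ in part (2). The feature space is

$$\mathcal H=\bigoplus_{j=0}^q\mathbb C^{\,3b+m+1}.$$

We regard it as a real space, with the real part of the Hermitian product. Its real dimension $D=2(q+1)(3b+m+1)$ obeys the stated bounds. The symbol $\top$ denotes the real adjoint, and a subscript $j$ denotes the $j$th summand.

Let $\Sigma$ act as $x_j$ on summand $j$. Let $R$ be multiplication by $e^{i\psi}$. Fix $w^\circ$ with norm $(q+1)^{-1/2}$ in each summand.

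The stream is built from *batches* of $b$ instances. At the start of a batch, let $V$ be the matrix with columns $w^\circ,v_1,\dots,v_m$. In summand $j$, choose a complex subspace $\mathcal K_j$ of complex dimension $m+1$ that contains the columns of $V_j$. Then $\mathcal K=\bigoplus_j\mathcal K_j$ has real dimension $d$ and is invariant under $\Sigma$ and $R$. Write $P_{\mathcal K}$ for the projection onto it.

Choose a real $(m+1)\times b$ matrix $W$ such that the nonzero columns of

$$E=\Sigma^{1/2}VW$$

form a real orthonormal basis of the real range of $\Sigma^{1/2}V$. Then $P=EE^\top$ is the projection onto that range.

The instances of the batch are the columns of $\sqrt b\,\Sigma^{1/2}Z$, where

$$Z=RE+Y+X .$$

The matrix $Y$ is a real-linear map $\mathbb R^b\to\mathcal K$ satisfying

$$YY^\top=P_{\mathcal K}-P,\qquad YE^\top=0. \tag{6}$$

Given $Y$, define the real symmetric matrix

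$$G=(RE+Y)^\top\Sigma(RE+Y)-E^\top\Sigma E .$$

Since $R$ is orthogonal and commutes with $\Sigma$, we have $\|G\|\le3$. By (6), $\operatorname{tr}G=\operatorname{tr}(Y^\top\Sigma Y)\in[0,d]$. Set

$$X_0=U_0(6I-G)^{1/2},\qquad X_j=\sqrt6\,U_j\quad(1\le j\le q),$$

where $U_j$ has $b$ complex-orthonormal columns in the orthogonal complement of $\mathcal K_j$. It remains to choose $Y$ and the $U_j$.

*The learner's observations do not depend on these choices.* The ranges of $Y$ and $X$ are orthogonal to that of $\Sigma^{1/2}V$. Moreover, $x_0=1$, so $X_0$ cancels $G$ in the Gram matrix. Therefore

$$V^\top\Sigma^{1/2}Z=V^\top\Sigma^{1/2}RE,\qquad Z^\top\Sigma Z=E^\top\Sigma E+6\Big(\sum_{j=0}^qx_j\Big)I .$$

These two matrices contain the labels, the inner products with the old stored vectors, and the inner products within the batch. By induction over the instances, they determine everything the learner is told, given its past and any random choices of its own.

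So at the end of the batch,

$$V'=V\mathbf A+\Sigma^{1/2}Z\mathbf C, \tag{7}$$

with real matrices $\mathbf A,\mathbf C$ that do not depend on $Y$ or the $U_j$. The first row of $\mathbf A$ is $(1,0,\dots,0)$, since the learner cannot use $w^\circ$. The first column of $\mathbf C$ is zero, so $\operatorname{rank}\mathbf C\le m$.

*Choice of $Y$.* Let $\beta$ be the norm of $Y$ restricted to the range of $\mathbf C$.

For a deterministic learner, we know $\mathbf C$ in advance. Since $b\ge d+m$, we can satisfy (6) together with $Y\mathbf C=0$. Then $\beta=0$.

For a randomized learner, compose any solution of (6) with an independent Haar orthogonal map of $\ker E$. We use the standard bound that an $a\times a'$ submatrix of a Haar orthogonal matrix of order $N$ has expected squared operator norm at most $C(a+a')/N$. It gives

$$\mathbb E\beta^2\le Cd/b\le C\kappa^{-\theta}. \tag{8}$$

#### B.3 Making the snapshots representative

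Fix $Y$, and for the moment let the $U_j$ be independent and uniformly distributed. They have mean zero, and the complement of $\mathcal K_j$ has real dimension $6b$. So $\mathbb E_U X_jX_j^\top$ is the identity on that complement for $j\ge1$. For $j=0$, it is $1-\operatorname{tr}G/(6b)$ times that identity. With (6), this gives

$$\big\|\mathbb E_U ZZ^\top-(I+RPR^\top-P)\big\|\le\frac d{6b}\le\frac1{2L}.$$

Multiplication by $i$ is an isometry, and $\|P-\frac12I\|=\frac12$. Hence

$$\|RPR^\top-P\|=\|RP-PR\|=\sin\psi\,\big\|i(P-\tfrac12I)-(P-\tfrac12I)i\big\|\le\sin\psi .$$

Consequently,

$$\|\mathbb E_UZZ^\top-I\|\le\delta-\frac1{2L}. \tag{9}$$

We now fix the $U_j$ by the method of matrix pessimistic estimators (Wigderson and Xiao 2008). The deviation $\Delta=ZZ^\top-\mathbb E_UZZ^\top$ has norm at most $\Gamma:=C(q+1)$. Put

$$a=\frac1{4L\Gamma^2},\qquad M=\big\lceil16L^2\Gamma^2\log(2D)\big\rceil\le CL^9 .$$

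A snapshot will consist of $M$ batches. Let $T$ be the sum of the deviations of its earlier batches. Since $\mathbb E_Ue^{\pm a\Delta}\preceq e^{a^2\Gamma^2}I$, the Golden–Thompson inequality gives

$$\mathbb E_U\operatorname{tr}\cosh\big(a(T+\Delta)\big)\le e^{a^2\Gamma^2}\operatorname{tr}\cosh(aT).$$

In each batch, choose the $U_j$ so that the trace on the left is at most its mean. After $M$ batches, the total deviation satisfies

$$\frac{\|T\|}M\le\frac{\log(2D)}{aM}+a\Gamma^2\le\frac1{2L}.$$

Together with (9), this proves $(1-\delta)\Sigma\preceq\Sigma_t\preceq(1+\delta)\Sigma$ for snapshots of length $n_0=Mb$.

The hypothesis on $n$ ensures $n\ge n_0$. To reach length $n$, repeat each instance $\lfloor n/n_0\rfloor$ times in a row, and pad the last batch with zero vectors. Multiply all instances by the factor, at most $\sqrt2$, that restores the covariance. The argument for (7) is unaffected. Every instance has squared norm at most $2b(1+6(q+1))\le3D$.

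#### B.4 The polynomial attached to the learner

In this section, matrices with columns in $\mathbb C^{3b+m+1}$ also act on complex coefficient vectors.

**Lemma 3.** *Let $\beta_1,\dots,\beta_k$ be the values of $\beta$ in the first $k$ batches. After these batches, there is a row vector $\mathbf p(z)$ of $m+1$ real polynomials with $\mathbf p(0)=((q+1)^{-1/2},0,\dots,0)$ and*

$$|\mathbf p(z)u|\le\exp\Big(k\,|z/z_j-1|^2+\sum_{i\le k}\beta_i^2\Big)\,\|V_ju\|$$

*for all $z\in\mathbb C$, $u\in\mathbb C^{m+1}$ and $0\le j\le q$.*

*Proof.* For $k=0$, take $\mathbf p$ constant. For the induction step, use (7) to define

$$\mathbf p'(z)=\mathbf p(z)(\mathbf A+zW\mathbf C).$$

The value at $0$ is unchanged, by the form of the first row of $\mathbf A$.

Since $E_j=\sqrt{x_j}\,V_jW$, summand $j$ of (7) reads

$$V_j'u=v+\sqrt{x_j}\,X_j\mathbf Cu,\qquad v=V_j(\mathbf A+z_jW\mathbf C)u+\sqrt{x_j}\,Y_j\mathbf Cu\ \in\ \mathcal K_j .$$

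The columns of $X_j$ are orthogonal to $\mathcal K_j$, and their Hermitian Gram matrix is at least $3I$. Hence

$$\|V_j'u\|^2\ge\|v\|^2+2x_j\|\mathbf Cu\|^2. \tag{10}$$

Splitting $u$ into real and imaginary parts gives

$$\|E_j\mathbf Cu\|\le\sqrt2\,\|\mathbf Cu\|,\qquad \|Y_j\mathbf Cu\|\le\sqrt2\,\beta\|\mathbf Cu\|.$$

Put $s=|z/z_j-1|$. The triangle inequality, then Cauchy–Schwarz with (10), give

$$\begin{aligned}
\|V_j(\mathbf A+zW\mathbf C)u\|
&\le\|v\|+(s+\beta)\sqrt{2x_j}\,\|\mathbf Cu\|\\
&\le\sqrt{1+(s+\beta)^2}\;\|V_j'u\|\ \le\ e^{s^2+\beta^2}\|V_j'u\| .
\end{aligned}$$

Now apply the induction hypothesis to the vector $(\mathbf A+zW\mathbf C)u$. ∎

We can now finish the proof. The case $t=0$ is trivial, so let $t\ge1$ and $k=Mt$. Apply Lemma 3 with $u=(1,-1,0,\dots,0)^\top$. Then $Vu=w^\circ-u_t$, and $p(z)=\mathbf p(z)u$ is a real polynomial with $p(0)=(q+1)^{-1/2}$. In particular, $u_t\ne w^\circ$. The function

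$$f(z)=\frac1k\Big(\log|p(z)|-\log\|u_t-w^\circ\|-\sum_{i\le k}\beta_i^2\Big)$$

is subharmonic. It satisfies $f(z)\le|z/z_j-1|^2$ for $0\le j\le q$. Since $p$ is real, the same bound holds with $\bar z_j$ in place of $z_j$. Lemma 2 gives

$$\|u_t-w^\circ\|\ge(q+1)^{-1/2}\exp\Big(-CL^2Mt\,\kappa^{-\theta}-\sum_{i\le k}\beta_i^2\Big).$$

In part (1), every $\beta_i$ is zero and $M\le CL^9$, which proves the claim. Part (2) follows from (8) and Jensen's inequality. ∎

### C Proof of Corollary 1

For part (1), condition (1) makes $\nu=\lambda+\lfloor m/4\rfloor^{-\alpha}$ admissible. Apply Theorem 1.

For part (2), let $\bar D=CmL^7$ be the dimension bound in Theorem 2(1). Choose $\xi=cL^{-3/2}\le1$ so that the lower bound of that theorem is at least $2\xi$ whenever $t\le\kappa^\theta/L^{11}$. Put

$$\mu=(3\bar D)^{-\alpha},\qquad r=\frac{2\sqrt A}{\xi},\qquad \kappa=\frac{\mu}{r\lambda},\qquad t=\Big\lfloor\frac{\kappa^\theta}{L^{11}}\Big\rfloor .$$

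Then

$$N^*\le1+C\sqrt A\,L^C\kappa^\theta. \tag{11}$$

If $t=0$, the claim follows from (11) and $N\ge1$. Otherwise $2\le\kappa\le1/\lambda$, and we take the stream of Theorem 2(1).

This stream belongs to the class. Its instances have norm at most $1$. Each $\Sigma_i$ has rank at most $\bar D$ and trace at most $\bar D^{1-\alpha}$, so (1) holds. We have $H\succeq\Sigma\succeq r\lambda I$, and the bounds on $\Sigma_i$ imply the Hessian condition of Definition 1.

To bound $\sigma$, note that $w^\circ-w^*=\lambda_0H^{-1}w^\circ$. Hence

$$\|w^\circ-w^*\|\le\frac1r\le\xi,\qquad \|w^\circ-w^*\|_\Sigma^2\le\frac\lambda r .$$

Since $\nabla\mathcal J_i(w^*)=(\Sigma_i-\Sigma)(w^*-w^\circ)$, we may take $\sigma^2=\lambda/r$.

At time $t$, Theorem 2 gives $\|u_t-w^*\|\ge\xi$. Therefore

$$\mathcal J(u_t)-\mathcal J(w^*)\ge\frac{r\lambda\xi^2}2=2A\sigma^2 .$$

Also, $\mathcal J(0)-\mathcal J(w^*)\le\mu/2$. Definition 2 now forces $\mu e^{-t/N}\ge\lambda/r$, so

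$$N\ge\frac{t}{\log(r^2\kappa)}\ge\frac{c\,\kappa^\theta}{L^{11}(L+\log A)} .$$

Combining this with (11) proves the corollary. ∎
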